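# Optimal Generalization Bounds for Supervised Contrastive Learning with Fewer Samples than Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Known generalization bounds for supervised Contrastive Representation Learning (CRL) from a labeled pool need at least as many labeled points $N$ as there are classes $R$. We determine how far any bound that is valid for all class distributions can go below this size. When classes are drawn at random and $R^{2n/(2n+1)}\ll N\ll R^{(2n+2)/(2n+3)}$, the smallest risk that can be certified is asymptotically
$$L_0+\lambda_n(L_*-L_0).$$
Here $L_0$ is the true risk, $L_*$ is the largest risk compatible with the unlabeled distribution, and $\lambda_n$ is the Christoffel function at zero of the size-biased law of the class frequencies. One data-dependent bound, uniform over the hypothesis class, attains this value for every $n$. For balanced classes, excess $\varepsilon$ can be certified with order $(R/\varepsilon)^{2/3}$ samples, and this is optimal whenever it is $o(R)$. For Zipf frequencies with exponent in $[1/3,1)$, labels do not improve the best bound at any sample size $R^{\alpha}$, $\alpha<1$. We also find the sharp thresholds when $R$ is known.

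## 1 Introduction

Supervised CRL trains a representation on tuples made of two points from one class and $k$ points from other classes. The tuples are assembled from a single pool of labeled data, so they are dependent. Hieu and Ledent (2025) analyzed this setting with U-statistics and obtained a sample complexity governed by the rarest class. Hieu and Ledent (2026) removed that dependence. When all classes are small, they also separated $R$ from the complexity $\mathfrak C$ of the hypothesis class, reaching a sample complexity of order $\mathfrak C^2k+Rk$. They argue that an additive term of order $R$ is largely unavoidable, because smaller samples lack positive pairs.

Positive pairs in fact appear once $N\gg\sqrt R$. The real obstacle is that they may not represent the population. Part of the probability mass could lie in classes too rare to be seen twice, and the representation could fail on those classes. A generalization bound has to exclude this possibility using the data.

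We compute exactly how much mass can be hidden in this way, and what it costs. The answer is a staircase in $\ln N/\ln R$, with steps at $2/3,\,4/5,\,6/7,\dots$ and heights given by orthogonal polynomials. The lower bound already holds for one fixed representation. It therefore applies to validation sets and PAC-Bayes bounds as well as to uniform convergence.

## 2 Related Work

**Generalization in CRL:** Arora et al. (2019) and Lei et al. (2023) treat independent tuples. Li et al. (2026) and Whiteley (2026) refine the role of the negatives, and Alon et al. (2024) prove dimension-dependent lower bounds for learning from comparisons. The closest work is Hieu and Ledent (2026), whose risk and sampling scheme we use. We know of no earlier result that determines the best possible bound in their setting for $N\ll R$.

**Limits of Generalization Bounds:** Gastpar et al. (2023) show that bounds cannot be uniformly tight for overparameterized classes. Our obstruction comes from the class distribution and does not involve the size of the hypothesis class.

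**Repeated Labels and Moment Matching:** The exponent $2/3$ is known from uniformity testing with unknown support (Batu and Canonne, 2017; Diakonikolas et al., 2018). For $n=1$, our hidden-mass estimate is essentially their comparison of second and third power sums. Testing uniformity to accuracy $\varepsilon$ costs $R^{2/3}\varepsilon^{-4/3}$ samples, so it does not give our rate. We borrow factorial-moment estimators from Acharya et al. (2017), and lower bounds by moment matching from Raskhodnikova et al. (2009), Valiant (2011) and Wu and Yang (2019).

**One-sided Inference:** Donoho (1988) studies functionals that admit only one-sided confidence bounds. Harris (1959) and Mao and Lindsay (2007) apply the moment problem to unseen classes, and the Hankel bounds of the latter are algebraically close to our $\lambda_n$. What is new here is the exact optimal bound for the contrastive risk, together with the sample sizes at which each step becomes attainable.

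## 3 Preliminaries

### 3.1 Definitions and Notations

Let $\mathcal X$ be a compact metric space, and let $\mathcal P$ be its space of probability measures with the weak topology. A *task* consists of finitely many, and at least two, classes with probabilities $\rho_r>0$ and distributions $\mathcal D_r\in\mathcal P$. We observe $N$ independent labeled points. Write $\bar{\mathcal D}=\sum_r\rho_r\mathcal D_r$, and let $\bar{\mathcal D}_r$ be this mixture conditioned on the label not being $r$.

Each $f\in\mathcal F$ has a continuous tuple loss $\ell_f:\mathcal X^{k+2}\to[0,\mathcal B]$, for example $\phi(\{f(x)^\top[f(x^+)-f(x_i^-)]\}_{i\le k})$. Its collision-free risk is
$$\mathrm L_\phi(f)=\sum_r\rho_r\int\ell_f\,d(\mathcal D_r^{\otimes2}\otimes\bar{\mathcal D}_r^{\otimes k}).$$
Let $\mathrm L_\Omega(f)$ be the same expression with $\bar{\mathcal D}$ in place of $\bar{\mathcal D}_r$. Conditioning on whether a negative has the anchor's label gives
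$$|\mathrm L_\phi-\mathrm L_\Omega|\le\mathcal B\tau,\qquad \tau:=1-\sum_r\rho_r(1-\rho_r)^k\le k\|\rho\|_2^2.\tag{1}$$

We assume that the uniform entropy integral
$$\mathfrak C:=\sup_P\int_0^{\mathcal B}\sqrt{\ln2\mathcal N(\{\ell_f\}_{f\in\mathcal F},\varepsilon,L_2(P))}\,d\varepsilon$$
is finite, where $P$ ranges over probability measures on tuples. This is an untruncated version of the complexity in Hieu and Ledent (2026). Note that $\mathcal B\le2\mathfrak C$.

**Definition 3.1 (Certificate).** Fix $\Delta\in(0,1)$. A *certificate* is a possibly randomized statistic $\mathsf V(f)$, unchanged by renaming the labels, such that on every task
$$\mathbb P\big(\mathrm L_\phi(f)\le\mathsf V(f)\text{ for all }f\in\mathcal F\big)\ge1-\Delta.$$
It has *budget* $K$ if this is required only on tasks with at most $K$ classes.

An empirical risk plus a generalization bound is a certificate. Certificates must be valid on arbitrary tasks, but we measure their size on the following benign ones.

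**Definition 3.2 (Random-class Model).** Let $\mu$ be a law on $(0,\infty)$ with mean one, and let $\Pi$ be a law on $\mathcal P$. Draw $W_1,\dots,W_R\sim\mu$ and $\mathcal D_1,\dots,\mathcal D_R\sim\Pi$ independently, and set $\rho_r=W_r/\sum_iW_i$.

Let $D_0=\int Q\,d\Pi(Q)$ be the barycenter of $\Pi$. For a given $f$, put $F(Q)=\int\ell_f\,d(Q^{\otimes2}\otimes D_0^{\otimes k})$ and
$$L_0=\int F\,d\Pi,\qquad L_*=\max\Big\{\int F\,d\Pi':\ \int Q\,d\Pi'(Q)=D_0\Big\}.$$
By compactness the maximum is attained, say at $\Pi_*$. The risk $\mathrm L_\phi(f)$ converges in probability to $L_0$ (Lemma C.1). The value $L_*$ is the worst risk over all ways of dividing the same unlabeled distribution into small classes.

**Definition 3.3 (Christoffel Function at Zero).** For $n\ge0$,
$$\lambda_n:=\inf\Big\{\int wP(w)^2\,d\mu(w):\ P\text{ a polynomial},\ \deg P\le n,\ P(0)=1\Big\}.$$
Thus $1=\lambda_0\ge\lambda_1\ge\dots\ge0$.

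**Notations:** In limits, $R,N\to\infty$ with everything else fixed, and probabilities include the draw of the task. We write $a\ll b$ for $a/b\to0$, and $(a)_j$ for the falling factorial. For $u:\mathcal X^2\to\mathbb R$, put $u(Q)=\int u\,dQ^{\otimes2}$. A function on $\mathcal X$ is regarded as a function of the first argument.

### 3.2 Contributions

(i) We prove a finite-sample uniform bound that holds on every task, does not use $R$, and can be small when $N\ll R$ (Theorem 4.1).

(ii) We prove that no certificate is asymptotically better, even by a constant factor in the excess over $L_0$ (Theorem 4.2). For finitely many frequency levels we also find the optimal rate (Theorem 4.3).

(iii) We find the thresholds for tight certificates when $R$ is known exactly or approximately (Theorem 4.4).

**Table 1.** Samples needed for a vanishing gap, for fixed $k$ and $\mathcal F$. Logarithms are omitted in the first row. The other rows are matching upper and lower bounds, under the conditions of Theorem 4.4.

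| | Balanced | $m$ frequency levels | Infinitely many levels |
|---|---|---|---|
| Hieu and Ledent (2026), upper bound | $R$ | $R$ | $R$ |
| This work, $R$ known exactly | $R^{1/2}$ | $R^{1-1/(2m)}$ | $R^{1-o(1)}$ |
| This work, $R$ known within a factor $1+\eta$ | $R^{2/3}$ | $R^{1-1/(2m+1)}$ | $R^{1-o(1)}$ |

## 4 Main Results

### 4.1 A Bound for Sublinear Samples

Let $N\ge2(k+1)$. Split the first $b(k+1)$ points, where $b=\lfloor N/(2k+2)\rfloor$, into blocks $(X_i,Z_i)$ with $Z_i\in\mathcal X^k$. For $h\in C(\mathcal X)$, set
$$\hat g_f(x,x')=\frac1b\sum_i\ell_f(x,x',Z_i),\qquad \hat h=\frac1b\sum_ih(X_i).$$
Let $\hat\tau$ be the fraction of blocks in which a point of $Z_i$ has the label of $X_i$.

Put $s=N/4$, draw $N'\sim\mathrm{Poi}(s)$, and take the next $N'$ points. Let $N_r$ count those of class $r$. Let $\hat u_r$ be the average of $u$ over their ordered pairs of distinct indices, or zero if $N_r<2$. For a polynomial $q(x)=\sum_{j=2}^Ja_jx^j$, define
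$$M_q(u)=\sum_rq(\rho_r)u(\mathcal D_r),\qquad \hat M_q(u)=\sum_{j}\frac{a_j}{s^j}\sum_r(N_r)_j\hat u_r,$$
$$\hat e_q=\sum_j\frac{|a_j|}{s^j}\sqrt{1+T_j},\qquad T_j=\sum_r(N_r)_j^2.$$
If $N'>N/2$, which has probability at most $e^{-N/12}$, set $\hat M_q=0$ and $\hat e_q=\infty$.

**Theorem 4.1.** *Fix $n\ge0$, $\Delta\in(0,1)$ and $h\in C(\mathcal X)$. There is $C=C(n,\Delta)$ such that, on every task, the following holds with probability at least $1-\Delta$. For all $f\in\mathcal F$ and all polynomials $p$ with $\deg p\le n$ and $p(0)=1$, writing $q(x)=x(1-p(x)^2)$,*
$$|\mathrm L_\phi(f)-\hat M_q(\hat g_f)|\le\mathcal B\big(1-\hat M_q(1)\big)+\mathcal E_q,\tag{2}$$
$$\mathrm L_\phi(f)\le\hat h+c_f-\hat M_q(h+c_f-\hat g_f)+\mathcal E_q.\tag{3}$$
*Here $c_f=\max_{Q\in\mathcal P}[\hat g_f(Q)-h(Q)]$ and*
$$\mathcal E_q=\mathcal B\hat\tau+C(\mathfrak C+\|h\|_\infty)\big(\sqrt{k/N}+\hat e_q\big).$$

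The term $1-\hat M_q(1)$ estimates the mass that repeated labels leave unexplained. Inequality (2) charges this mass the maximal loss. Inequality (3) charges it only what its unlabeled distribution permits.

Let $(h_i)_{i\ge1}$ be dense in $C(\mathcal X)$. Define $\mathsf V^\star(f)$ as the infimum of the right side of (3) over $n$, $h_i$ and $p$, using failure probability $\Delta2^{-n-i-1}$ for the pair $(n,i)$. By the union bound, $\mathsf V^\star$ is a certificate. It uses none of $R$, $\mu$ and $\Pi$.

### 4.2 The Optimal Certificate

**Theorem 4.2.** *In the random-class model, fix $f\in\mathcal F$, $n\ge0$ and $\varepsilon>0$. Let $\Phi_n=L_0+\lambda_n(L_*-L_0)$.*

*(i) If $N\ll R^{(2n+2)/(2n+3)}$, then every sequence of certificates satisfies*
$$\liminf\ \mathbb P\big(\mathsf V(f)\ge\Phi_n-\varepsilon\big)\ge1-\Delta.$$
*This holds even if $\mathcal F=\{f\}$, the certificates depend on $(R,\mu,\Pi)$, and they have budget $R^2$. If $\Pi\ge\beta\Pi_*$ for some $\beta>0$, it holds for budget $KR$, with $K$ independent of $R$.*

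*(ii) If $N\gg R^{2n/(2n+1)}$, then $\mathbb P(\mathsf V^\star(f)\le\Phi_n+\varepsilon)\to1$.*

No moment of $\mu$ beyond the first is assumed. All tasks in our lower bounds have $\max_r\rho_r\to0$ in probability. The small-class assumptions of Hieu and Ledent (2026) therefore do not avoid them.

**Example 4.1 (A Good Representation that Cannot Be Certified).** Let $\mathcal X$ be the standard basis of $\mathbb R^d$. Take $f(x)=x$, $k=1$ and the hinge loss, and let $\Pi$ be uniform on the $d$ point masses. Then $F(Q)=1-\|Q\|_2^2+1/d$, so $L_0=1/d$ and $L_*=1$. The latter is the risk of a constant representation. Thus, for $N\ll R^{2/3}$, no certificate shows that $f$ beats a constant, even with perfectly balanced classes.

Yet $\hat M_{x^2}(\hat g_f)/\hat M_{x^2}(1)\to L_0$ in probability whenever $N\gg\sqrt R$ and $\int w^2d\mu<\infty$, by Lemmas A.1 and A.2. The estimate becomes accurate polynomially earlier than any bound can confirm.

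**Example 4.2 (Standard Class Distributions).** Appendix E derives the following values, where $\mathsf P_j$ is the Legendre polynomial.

| Class frequencies | $\lambda_n$ for $n\ge1$ | $\lim_n\lambda_n$ |
|---|---|---|
| Balanced | $0$ | $0$ |
| Symmetric Dirichlet($a$) | $\binom{n+a+1}{n}^{-1}$ | $0$ |
| Exponential decay: $\ln W$ uniform, with ratio $\gamma$ between the extremes | $\big[\sum_{j=0}^n(2j+1)\mathsf P_j\big(\tfrac{\gamma+1}{\gamma-1}\big)^2\big]^{-1}$ | $0$ |
| Log-normal, $\mathrm{Var}(\ln W)=\sigma^2$ | $\prod_{j=1}^n(1-e^{-j\sigma^2})$ | positive |
| Zipf: $W\propto U^{-z}$, $U$ uniform, $0<z<1$ | $\prod_{1\le j\le n,\ (2j+1)z<1}\big(\tfrac{jz}{1-(j+1)z}\big)^2$ | positive |

For $\rho$ uniform on the simplex, the fraction of $L_*-L_0$ that is lost falls through $1,\frac13,\frac16,\frac1{10}$ as $N$ passes $R^{2/3},R^{4/5},R^{6/7}$. For log-normal frequencies with $\sigma=1$, it exceeds $1/2$ at every exponent below one. For Zipf frequencies with $z\ge1/3$ the product is empty, so the best certificate at every exponent below one is $L_*$.

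When $\lambda_n$ reaches zero, we can identify the rate.

**Theorem 4.3.** *Suppose $\mu$ is supported on exactly $m$ points, $N\le R$, and $\epsilon_N:=R^m/N^{m+1/2}\le1$.*

*(i) With $n=m$ and $h=0$, the right side of (2) is $O_{\mathbb P}\big(\mathfrak C(\sqrt{k/N}+\epsilon_N)\big)$ for a suitable $p$. The constants do not depend on $k$ or $\mathcal F$.*

*(ii) If $N\ll R$ and $L_*>L_0$, there is $c>0$ such that every sequence of certificates satisfies*
$$\liminf\ \mathbb P\big(\mathsf V(f)\ge\mathrm L_\phi(f)+c\,\epsilon_N\big)\ge\tfrac34-\Delta.$$

For balanced classes, part (i) gives sample complexity $\mathfrak C^2k/\varepsilon^2+(\mathfrak CR/\varepsilon)^{2/3}$ within the range $N\le R$.

### 4.3 Known Number of Classes

The bounds of Hieu and Ledent (2026) take $R$ as an input, so we next ask how much this helps. Call $(\Pi,f)$ *heterogeneous* if
$$\Pi=(1-2\beta)\Pi_0+\beta\Pi_++\beta\Pi_-$$
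for some $\beta\in(0,1/2]$ and laws $\Pi_0,\Pi_\pm$, where $\Pi_\pm$ have the same barycenter and $\int Fd\Pi_+>\int Fd\Pi_-$. This says that two groups of classes look alike without labels but differ in difficulty. Example 4.1 becomes heterogeneous if any fraction in $(0,1)$ of the classes is replaced by classes with $\mathcal D_r=D_0$.

A sequence of certificates is *tight* if $\mathbb P(\mathsf V(f)\le L_0+\varepsilon)\to1$ for all $\varepsilon>0$. It *loses* $c$ if $\liminf\mathbb P(\mathsf V(f)\ge L_0+c)\ge1-\Delta$.

**Theorem 4.4.** *Let $(\Pi,f)$ be heterogeneous and fix $\eta>0$.*

*(i) Suppose $\mu$ is supported on exactly $m$ points. Set $N_*=R^{1-1/(2m)}$ for budget $R$, and $N_*=R^{1-1/(2m+1)}$ for budget $\lceil(1+\eta)R\rceil$. Tight certificates exist if $N\gg N_*$. If $N\ll N_*$, all certificates lose a fixed $c>0$.*

*(ii) Suppose $\mu$ has infinite support and $N\le R^\alpha$ with $\alpha<1$. Then all certificates with budget $R$ lose a fixed $c>0$. If some moment of $\mu$ is infinite, as for every Zipf law, $c$ can be chosen independently of $\alpha$.*

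The exponent one of $R$ in the earlier bounds is therefore optimal for every law $\mu$ with infinite support, and can be lowered for every other law.

## 5 Conclusion

Below $R$ samples, the best generalization bound for supervised CRL is determined by how much mass a truncated moment problem can place at zero. This permits polynomial improvements over earlier bounds for balanced classes and rules them out for Zipf tails.

Theorem 4.1 holds on all tasks, but our optimality statements are asymptotic and concern the random-class model with fixed $k$. We have not optimized the dependence on $\Delta$ or the cost of computing $\mathsf V^\star$. For budget exactly $R$, we determine the thresholds but not the size of the loss.

## A Concentration of the Estimators

We extend the sample to an infinite i.i.d. sequence. This changes nothing when $N'\le N/2$, and otherwise $\hat e_q=\infty$. The counts $N_r\sim\mathrm{Poi}(s\rho_r)$ and their points are then independent across classes, and independent of the blocks.

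**Lemma A.1.** *Fix $J\ge2$, $\delta>0$ and $h\in C(\mathcal X)$, and let $\Gamma=\mathfrak C+\|h\|_\infty$. There is $C=C(J,\delta)$ such that, with probability at least $1-\delta$, for all $f$ and all $q=\sum_{j=2}^Ja_jx^j$,*
$$\Big|\sum_r\rho_r\hat g_f(\mathcal D_r)-\mathrm L_\phi(f)\Big|\le\mathcal B\hat\tau+C\Gamma\sqrt{k/N},\qquad|\hat h-h(\bar{\mathcal D})|\le C\Gamma\sqrt{k/N},$$
$$|\hat M_q(u)-M_q(u)|\le C\Gamma\hat e_q\ \text{ for }u\in\{\hat g_f,h\},\qquad|\hat M_q(1)-M_q(1)|\le C\hat e_q.$$

*Proof.* The sum $\sum_r\rho_r\hat g_f(\mathcal D_r)$ is the average over $b$ independent blocks of the function
$$z\mapsto\sum_r\rho_r\int\ell_f(\cdot,\cdot,z)\,d\mathcal D_r^{\otimes2},$$
whose mean is $\mathrm L_\Omega(f)$. By Jensen's inequality, these functions have uniform entropy integral at most $\mathfrak C$. Symmetrization and Dudley's bound give expected uniform deviation at most $C\mathfrak C/\sqrt b$. The first line of the lemma follows from Markov's inequality, (1), and Chebyshev's inequality for $\hat\tau$ and $\hat h$.

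Now condition on the blocks and fix $j$. Let $Y_r(f)=(N_r)_j\hat u_r$ with $u=\hat g_f$. These processes are independent over $r$, with means $(s\rho_r)^j\hat g_f(\mathcal D_r)$. When $T_j>0$, let $P$ choose class $r$ with probability $(N_r)_j^2/T_j$, then a uniform pair from that class and a uniform block. Jensen's inequality gives
$$\sum_r(Y_r(f)-Y_r(f'))^2\le T_j\|\ell_f-\ell_{f'}\|_{L_2(P)}^2.$$
Symmetrizing over classes and applying Dudley's bound, we obtain
$$\mathbb E\sup_f\Big|\sum_r\big(Y_r(f)-\mathbb EY_r(f)\big)\Big|\le C\mathfrak C\sqrt{\mathbb ET_j}.$$
For $u=h$ and $u=1$, a variance bound gives the same inequality with $\|u\|_\infty$ in place of $\mathfrak C$.

It remains to replace $\mathbb ET_j$ by its observed value. For $Y\sim\mathrm{Poi}(x)$,
$$\mathbb E(Y)_j^2=\sum_{i=0}^j\binom ji^2i!\,x^{2j-i}\asymp_jx^j+x^{2j}.\tag{4}$$
The variance of $(Y)_j^2$ is a polynomial in $x$ divisible by $x^j$. Its degree is at most $4j-1$, since the leading terms cancel. With $x_r=s\rho_r$, we have $\sum_r x_r^{4j-1}\le(\sum_r x_r^{2j})^{2-1/(2j)}$, and hence
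$$\operatorname{Var}T_j\le C\big(\mathbb ET_j+(\mathbb ET_j)^{2-1/(2j)}\big).$$
By Chebyshev's inequality, $T_j\ge\mathbb ET_j/2$ with any prescribed probability below one, once $\mathbb ET_j$ exceeds a suitable constant. In all cases, $\mathbb ET_j\le C(1+T_j)$ with that probability. Apply Markov's inequality and a union bound over $j$, then sum with weights $|a_j|s^{-j}$. ∎

**Lemma A.2.** *In the random-class model, let $q=\sum_{j=2}^Ja_jx^j$ have possibly random coefficients $a_j=O_{\mathbb P}(R^{j-1})$.*

*(a) If $\int w^Jd\mu<\infty$ and $N\gg R^{1-1/J}$, then $\hat e_q=o_{\mathbb P}(1)$.*

*(b) If $\mu$ has bounded support and $R^{1-1/J}\le N\le R$, then $\hat e_q=O_{\mathbb P}(\sqrt{R^{J-1}/N^J})$.*

*Proof.* Put $v_j=R^{j-1}/s^j$. By (4),
$$\mathbb E\big[v_j^2(1+T_j)\mid\rho\big]\le C\Big(v_j^2+v_jR^{j-1}\sum_r\rho_r^j+R^{2j-2}\sum_r\rho_r^{2j}\Big).$$
In (a), $v_j\to0$, and $R^{j-1}\sum_r\rho_r^j\to\int w^jd\mu$ by the law of large numbers. The last term is at most $(R^{j-1}\sum_r\rho_r^j)(R^{j-1}\max_r\rho_r^j)$. It tends to zero because $\max_rW_r^j/R\to0$ when $W^j$ is integrable.

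In (b), the last term is $O_{\mathbb P}(1/R)$, and $1/R\le v_j\le v_J=O(1)$. The right side is therefore $O_{\mathbb P}(v_J)$. ∎

## B Duality and Moment Matching

The first three lemmas are standard. We include their short proofs.

**Lemma B.1.** *For every $\varepsilon>0$, some $h\in C(\mathcal X)$ satisfies $h(D_0)+\max_Q[F(Q)-h(Q)]\le L_*+\varepsilon$.*

*Proof.* The pairs $(\int Q\,d\Pi',\int F\,d\Pi')$ form a weak-* compact convex subset of $C(\mathcal X)^*\times\mathbb R$. It does not contain $(D_0,L_*+\varepsilon)$. Separation gives $u\in C(\mathcal X)$ and $a\in\mathbb R$ such that
$$u(D)+ay<u(D_0)+a(L_*+\varepsilon)$$
for every pair $(D,y)$ in the set. Taking $(D_0,L_*)$ shows that $a>0$. Now take $(Q,F(Q))$ and $h=-u/a$. ∎

**Lemma B.2.** *Let $\nu$ be a finite measure on $(0,\infty)$ with more than $d$ support points. Let $\mathcal A$ be an affine space of polynomials of degree at most $d$, and let $a\in\{1,2\}$. If $\inf_{P\in\mathcal A}\int|P|^ad\nu$ is finite, it is attained, and it equals $\lim_{M\to\infty}\inf_{P\in\mathcal A}\int_{(0,M]}|P|^ad\nu$.*

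*Proof.* For large $M_0$, the $L_a$ seminorm on $(0,M_0]$ is a norm on polynomials of degree at most $d$. The truncated minimizers for $M\ge M_0$ therefore exist and are bounded. For any limit point $P$ as $M\to\infty$ and any $M'$, the integral $\int_{(0,M']}|P|^ad\nu$ is at most the limit of the truncated minima. Let $M'\to\infty$. ∎

In particular, $\lambda_n>0$ if and only if $\mu$ has more than $n$ support points.

**Lemma B.3 (Gaussian Quadrature).** *Let $\Lambda$ be a linear functional on polynomials of degree at most $2n+1$. Suppose $\Lambda(P^2)>0$ and $\Lambda(wP^2)>0$ for all nonzero $P$ of degree at most $n$. Then $\Lambda$ is integration against a finitely supported positive measure on $(0,\infty)$.*

*Proof.* On polynomials of degree at most $n$, define $\langle P,P'\rangle=\Lambda(PP')$, and define an operator $A$ by $\langle AP,P'\rangle=\Lambda(wPP')$. It is symmetric and positive definite, and $Aw^i=w^{i+1}$ for $i<n$. Hence $\langle A^j1,1\rangle=\Lambda(w^j)$ for $j\le2n+1$. Take the spectral measure of $A$ at the vector $1$. ∎

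A *modification* of $\mu$ is a finite positive measure $\mu'$ on $(0,\infty)$ that equals $\mu$ on some half-line $(M,\infty)$. It *matches to order $J$* if $\int w^jd(\mu'-\mu)=0$ for $2\le j\le J$.

**Lemma B.4.**

*(a) Suppose $\lambda_n>0$. For every real $\lambda<\lambda_n$, there is a modification $\mu^{(\lambda)}$ that matches to order $2n+2$ and has $\int w\,d\mu^{(\lambda)}=1-\lambda$.*

*(b) Suppose $\mu$ has at least $m$ support points. For some $\kappa>0$, there are modifications $\mu_\pm$ of total mass one that match to order $2m-1$ and have means $1\pm\kappa$.*

*(c) If some moment of $\mu$ is infinite, $\kappa$ in (b) can be chosen independently of $m$.*

*Proof.* (a) By Lemma B.2, choose $M$ so that the infimum defining $\lambda_n$, with the integral restricted to $(0,M]$, exceeds $\max(\lambda,0)$. The restricted measure then has more than $n$ support points, and
$$\Lambda(P)=\int_{(0,M]}wP\,d\mu-\lambda P(0)$$
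satisfies both conditions of Lemma B.3. If $\nu'$ represents $\Lambda$, take $\mu^{(\lambda)}=w^{-1}\nu'+\mu|_{(M,\infty)}$.

(b) Choose $M$ so that $\mu|_{(0,M]}$ has at least $m$ support points. Positive definiteness is an open condition. For small $\kappa$, Lemma B.3 with $n=m-1$ therefore applies to
$$\Lambda_\pm(P)=\int_{(0,M]}P\,d\mu\pm\kappa\,\frac{dP}{dw}(0).$$
Add $\mu|_{(M,\infty)}$ to the representing measures.

(c) Let $\kappa_J$ be the infimum of $\int|w-q(w)|\,d\mu$ over $q\in\operatorname{span}(1,w^2,\dots,w^J)$. The support of $\mu$ is infinite, so $\kappa_J>0$ by Lemma B.2. Polynomials of large degree are not integrable, so $\kappa_J$ is eventually constant. Put $\kappa=\frac12\min_J\kappa_J>0$.

For $J=2m-1$, Lemma B.2 gives $M$ for which the truncated infimum is at least $\kappa$. By $L_1$–$L_\infty$ duality, there is a function $\chi$ supported in $(0,M]$, with $|\chi|\le1$, that annihilates the span and has $\int w\chi\,d\mu=\kappa$. Take $\mu_\pm=(1\pm\chi)\mu$. ∎

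## C Indistinguishable Models

Let $\xi_0=\mu\otimes\Pi$. Consider measures $\xi=\sum_{i=1}^I\mu_i\otimes\Pi_i$, where $I$ and the laws $\Pi_i$ are fixed, while the finite measures $\mu_i$ on $(0,\infty)$ may depend on $R$. Call $\xi$ *admissible* if

- $\int wQ\,d\xi(w,Q)=D_0$, which implies $\int w\,d\xi=1$; and
- $\xi=\xi_0$ on $\{w>M\}$, for some $M\ge1$ independent of $R$.

Such a measure generates a task. Take $R'=\lceil R\max(1,|\xi|)\rceil$ slots, where $|\xi|$ is the total mass. Independently, each slot receives a type $i$ and a pair $(W_r,\mathcal D_r)$ according to $(R/R')\mu_i\otimes\Pi_i$. With the remaining probability it is empty and $W_r=0$. Normalize the weights to obtain $\rho$. For $\xi=\xi_0$ this is Definition 3.2. Write $L(\xi)=\int wF(Q)\,d\xi$.

**Lemma C.1.** *For admissible $\xi$, we have $R^{-1}\sum_rW_r\to1$, $\max_r\rho_r\to0$ and $\mathrm L_\phi(f)-L(\xi)\to0$ in probability. If $\mu$ has bounded support, the last difference is $O_{\mathbb P}(R^{-1/2})$.*

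In particular, the event of having fewer than two classes has vanishing probability, and we ignore it.

*Proof.* Let $m_i=\int w\,d\mu_i$ and take $M'\ge M$. The variable $R^{-1}\sum_{r\text{ of type }i}W_r$ has mean $m_i$. Its part with $W_r\le M'$ has variance at most $M'/R$. Its other part has mean at most $\int_{w>M'}w\,d\mu$.

Letting $M'\to\infty$ gives $R^{-1}\sum_rW_r\to1$ and $\hat m_i-m_i\to0$, where $\hat m_i=\sum_{r\text{ of type }i}\rho_r$. The same split gives $\|\rho\|_2^2\le\max_r\rho_r\to0$. For bounded weights, $\hat m_i-m_i$ and $\|\rho\|_2$ are $O_{\mathbb P}(R^{-1/2})$.

Condition on the types and weights. With $\Psi(Q_0,\dots,Q_k)=\int\ell_f\,d(Q_0^{\otimes2}\otimes Q_1\otimes\dots\otimes Q_k)$,
$$\mathrm L_\Omega(f)=\sum_{r_0,\dots,r_k}\rho_{r_0}\cdots\rho_{r_k}\Psi(\mathcal D_{r_0},\dots,\mathcal D_{r_k}).$$
Changing $\mathcal D_r$ changes this by at most $(k+1)\mathcal B\rho_r$. By Efron–Stein, its variance is $O(\|\rho\|_2^2)$. Index tuples with a repetition have total weight $O(\|\rho\|_2^2)$, so its mean is
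$$\int\Psi\,d\Big(\sum_i\hat m_i\Pi_i\Big)^{\otimes(k+1)}+O(\|\rho\|_2^2).$$
Replacing $\hat m_i$ by $m_i$ costs $O(\sum_i|\hat m_i-m_i|)$. The integral then equals $L(\xi)$, because $\sum_im_i\Pi_i$ has barycenter $D_0$. Conclude by (1). ∎

From now on, suppose $\theta:=2N/R\to0$. Define a measure $\mathcal I^\xi$ on $\bigsqcup_{j\ge1}\mathcal X^j$ by its components
$$\mathcal I_j^\xi=R\int e^{-\theta w}\frac{(\theta w)^j}{j!}\,Q^{\otimes j}\,d\xi(w,Q).$$
Let $v(\xi)$ be the total variation distance between Poisson processes with intensities $\mathcal I^\xi$ and $\mathcal I^{\xi_0}$.

**Lemma C.2.** *Let $\xi$ be admissible, and let $\mathsf V$ be a certificate with budget at least $R'$. If deterministic numbers $t_R$ satisfy $\mathbb P_\xi(\mathrm L_\phi(f)\ge t_R)\to1$, then*
$$\mathbb P_{\xi_0}(\mathsf V(f)\ge t_R)\ge1-\Delta-v(\xi)-o(1).$$

*Proof.* Give slot $r$ a group of $\mathrm{Poi}(\theta W_r)$ independent points from $\mathcal D_r$. By Lemma C.1, there are at least $N$ points with probability tending to one. Given the task and the number of points, a random ordering of them is an i.i.d. labeled sample. Keep the first $N$. Up to the names of the labels, this sample is a fixed randomized function of the multiset of nonempty groups.

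The groups are i.i.d. across slots, and each is nonempty with probability $\pi\le\theta$. The multiset thus consists of $\mathrm{Bin}(R',\pi)$ independent draws from the normalization of $\mathcal I^\xi$, whose mass is $R'\pi$. We have $d_{\rm TV}(\mathrm{Bin}(R',\pi),\mathrm{Poi}(R'\pi))\le\pi$ (Barbour and Hall, 1984). So the multiset is within $\theta$ of the Poisson process with intensity $\mathcal I^\xi$.

The same holds for $\xi_0$. The two laws of $\mathsf V(f)$ are therefore within $v(\xi)+o(1)$. Finally, validity on each task gives $\mathbb P_\xi(\mathsf V(f)\ge t_R)\ge1-\Delta-o(1)$. ∎

**Lemma C.3.** *For admissible $\xi$, put $d_l=\max_{1\le j\le l}\|\int w^lQ^{\otimes j}d(\xi-\xi_0)\|$, in the total variation norm. If $d_l=O(1/R)$ for $2\le l\le J$ and $N\ll R^{J/(J+1)}$, then $v(\xi)\to0$.*

*Proof.* The measure $\xi-\xi_0$ is supported on $w\le M$, so we may expand the exponential:
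$$\mathcal I_j^\xi-\mathcal I_j^{\xi_0}=R\sum_{l\ge j}\frac{(-1)^{l-j}\theta^l}{j!\,(l-j)!}\int w^lQ^{\otimes j}\,d(\xi-\xi_0).\tag{5}$$
Admissibility gives $d_1=0$ and $d_l\le2M^{l-1}$. Coupling the common part of the two processes yields
$$v(\xi)\le\|\mathcal I^\xi-\mathcal I^{\xi_0}\|\le R\sum_{l\ge2}\frac{(2\theta)^l}{l!}d_l=O(\theta^2+R\theta^{J+1})\to0.\qquad∎$$

## D Proof of the Main Results

### D.1 Proof of Theorem 4.1

For every bounded $u$,
$$\sum_r\rho_ru(\mathcal D_r)-M_q(u)=\sum_r\rho_rp(\rho_r)^2u(\mathcal D_r).$$
For $u=\hat g_f$, the right side lies in $[0,\mathcal B(1-M_q(1))]$. Lemma A.1 gives (2).

For $u=h+c_f-\hat g_f$, every $u(\mathcal D_r)$ is nonnegative by the definition of $c_f$. Hence
$$\sum_r\rho_r\hat g_f(\mathcal D_r)\le h(\bar{\mathcal D})+c_f-M_q(h+c_f-\hat g_f).$$
Since $|c_f|\le\mathcal B+\|h\|_\infty$, Lemma A.1 and linearity give (3). ∎

### D.2 Proof of Theorem 4.2

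**(i)** If $\lambda_n=0$, apply Lemmas C.1 and C.2 with $\xi=\xi_0$. Otherwise fix $0<\lambda<\lambda_n$, take $\mu^{(\lambda)}$ from Lemma B.4(a), and set
$$\xi=\mu^{(\lambda)}\otimes\Pi+\lambda R\,\delta_{1/R}\otimes\Pi_*.\tag{6}$$
The second term puts mass $\lambda$ on very rare classes with the worst possible risk.

Both $\Pi$ and $\Pi_*$ have barycenter $D_0$, so $\xi$ is admissible. Moreover,
$$L(\xi)=L_0+\lambda(L_*-L_0),\qquad d_l=\lambda R^{1-l}\quad(2\le l\le2n+2).$$
Since $\lambda<1$, we have $R'\le R^2$ for large $R$. Apply Lemmas C.1–C.3 with $J=2n+2$ and $\lambda$ close enough to $\lambda_n$.

If $\Pi\ge\beta\Pi_*$, use instead
$$\xi=\mu^{(\lambda)}\otimes(\Pi-\beta\Pi_*)+\beta\,\mu^{(\lambda-\lambda/\beta)}\otimes\Pi_*.$$
Its $w$-weighted marginal on $\mathcal P$ is $(1-\lambda)\Pi+\lambda\Pi_*$. It is thus admissible with the same $L(\xi)$, and $d_l=0$ for $l\le2n+2$. Its total mass does not depend on $R$, so $R'\le KR$.

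**(ii)** Fix $\varepsilon'>0$. Choose $P$ with $P(0)=1$, of degree $d\le n$, such that $\lambda:=\int wP^2d\mu\le\lambda_n+\varepsilon'$. Finiteness of $\lambda$ implies $\int w^{2d+1}d\mu<\infty$. By Lemma B.1 and density, choose $h=h_i$ such that
$$A:=h(D_0)+c\le L_*+\varepsilon',\qquad c:=\max_Q[F(Q)-h(Q)].$$
The infimum defining $\mathsf V^\star$ runs over all $p$. We may therefore bound it by its value at $p(x)=P(x\sum_rW_r)$, for which $p(\rho_r)=P(W_r)$.

The coefficients of $q$ satisfy Lemma A.2(a) with $J=2d+1$, unless $d=0$, in which case $q=0$. So $\hat e_q\to0$ in probability. Also $\hat\tau\to0$ by (1), and hence $\mathcal E_q\to0$. Lemma A.1, applied with arbitrarily small $\delta$, lets us replace $\hat M_q$ by $M_q$ at cost $o_{\mathbb P}(1)$.

By the law of large numbers, $\bar{\mathcal D}\to D_0$ weakly. As $b\to\infty$, we get $\hat h\to h(D_0)$ and
$$\hat g_f(x,x')\to\int\ell_f(x,x',\cdot)\,dD_0^{\otimes k}$$
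in probability. This convergence is uniform in $(x,x')$, because every $\hat g_f$ shares the modulus of continuity of $\ell_f$. Thus $c_f\to c$, and
$$M_q(h+c_f-\hat g_f)=\frac{\sum_rW_r(1-P(W_r)^2)\,[h(\mathcal D_r)+c-F(\mathcal D_r)]}{\sum_rW_r}+o_{\mathbb P}(1).$$
Since $W_r$ and $\mathcal D_r$ are independent, this converges to $(1-\lambda)(A-L_0)$. The right side of (3) therefore converges to
$$A-(1-\lambda)(A-L_0)=L_0+\lambda(A-L_0).$$
This is below $\Phi_n+\varepsilon$ for small $\varepsilon'$. ∎

### D.3 Proof of Theorem 4.3

Let $w_1<\dots<w_m$ be the support of $\mu$.

**(i)** Take
$$p(x)=\prod_{i=1}^m\Big(1-\frac{x\sum_rW_r}{w_i}\Big).\tag{7}$$
Then $p(\rho_r)=0$ for all $r$, so $M_q(1)=1$. Lemma A.2(b) with $J=2m+1$ gives $\hat e_q=O_{\mathbb P}(\epsilon_N)$. Lemma A.1 then gives $1-\hat M_q(1)=O_{\mathbb P}(\epsilon_N)$. Finally, $\mathbb E\hat\tau=O(k/R)=O(\sqrt{k/N})$, since $k\le N\le R$.

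**(ii)** Let $\xi_1$ be (6) with $n=m-1$ and $\lambda=\lambda_{m-1}/2>0$. Put $\xi_t=(1-t)\xi_0+t\xi_1$, with $t=c_1\epsilon_N$ for a small constant $c_1\le1$. Let $M\ge1$ bound all weights.

Replace the contribution to $\mathcal I^{\xi_t}$ of the classes of weight $1/R$ by the measure $t\lambda R\theta D_0$ on $\mathcal X^1$. This changes the intensity by $O(\theta^2)$ in total variation. The $j$th components of the two intensities are now
$$\alpha_j\int Q^{\otimes j}d\Pi\qquad\text{and}\qquad(\alpha_j+t\zeta_j)\int Q^{\otimes j}d\Pi$$
for scalars $\alpha_j,\zeta_j$. In the expansion (5) of $\zeta_j$, the term $l=1$ is cancelled by the replacement, and the terms $2\le l\le2m$ vanish. So, when $\theta M\le1$,
$$\alpha_j\ge c'R\frac{(\theta w_1)^j}{j!},\qquad|\zeta_j|\le CR\frac{(\theta M)^{\max(j,2m+1)}}{j!}.$$
Since $2\max(j,2m+1)-j\ge2m+1$, it follows that
$$\sum_j\zeta_j^2/\alpha_j=O(R\theta^{2m+1})=O(\epsilon_N^{-2}).$$
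The Hellinger affinity of the two Poisson processes is $e^{-H^2/2}$, where
$$H^2=\sum_j\big(\sqrt{\alpha_j+t\zeta_j}-\sqrt{\alpha_j}\big)^2\le t^2\sum_j\zeta_j^2/\alpha_j=O(c_1^2).$$
Their total variation distance is at most $H$. Thus $v(\xi_t)\le1/4+o(1)$ for small $c_1$.

Put $G=t\lambda(L_*-L_0)$, so that $L(\xi_t)=L_0+G$. Because $N\ll R$, we have $G\gg R^{-1/2}$. By Lemma C.1, with probability tending to one, $\mathrm L_\phi(f)\ge L_0+2G/3$ under $\xi_t$, and $\mathrm L_\phi(f)\le L_0+G/3$ under $\xi_0$. Lemma C.2 with $t_R=L_0+2G/3$ completes the proof. ∎

### D.4 Proof of Theorem 4.4

**Lower bounds.** Let $\mu_\pm$ be modifications that match to order $J$ and have $\int w\,d\mu_\pm=1\pm\kappa$. Set
$$\xi=(1-2\beta)\,\mu\otimes\Pi_0+\beta\,\mu_+\otimes\Pi_++\beta\,\mu_-\otimes\Pi_-.$$
This is admissible because $\Pi_\pm$ share a barycenter. It has $d_l=0$ for $l\le J$, and
$$L(\xi)-L_0=\beta\kappa\int F\,d(\Pi_+-\Pi_-)>0.$$
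By Lemmas C.1–C.3, every certificate with budget $R'$ loses half this amount when $N\ll R^{J/(J+1)}$.

For budget $R$, use Lemma B.4(b), which gives $|\xi|=1$ and $J=2m-1$. This proves the first lower bound in (i). It also proves (ii), by choosing $m$ with $1-1/(2m)>\alpha$. Independence of $\alpha$ follows from Lemma B.4(c).

For budget $\lceil(1+\eta)R\rceil$, take $\mu_\pm=\mu^{(\mp\kappa)}$ from Lemma B.4(a), with $n=m-1$ and $0<\kappa<\lambda_{m-1}$. Now $J=2m$. Replace $\xi$ by $(1-t)\xi_0+t\xi$, with a fixed $t>0$ small enough that its mass is at most $1+\eta$. The risk gap is multiplied by $t$ and remains positive.

**Upper bounds.** For the larger budget, apply Theorem 4.2(ii) with $n=m$, since $\lambda_m=0$.

For budget $R$, let $\deg p\le m$ and $p(0)=1$. Define $q_1=x(1-p)$, $q_2=Rx^2$ and $q_3=(p^2-1-2p'(0)x)/R$. Each has degree at most $2m$ and no constant or linear term. On a task with at most $R$ classes, Cauchy–Schwarz gives
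$$\sum_r\rho_r\hat g_f(\mathcal D_r)-M_{q_1}(\hat g_f)\le\mathcal B\sum_r\rho_r|p(\rho_r)|\le\mathcal B\sqrt{M_{q_2}(1)}\sqrt{1+2p'(0)/R+M_{q_3}(1)}.$$
Replace the three population quantities $M_{q_i}$ by their upper confidence bounds from Lemma A.1, taking positive parts under the square roots. Add $\mathcal B\hat\tau+C\mathfrak C\sqrt{k/N}$ to the resulting bound on $\sum_r\rho_r\hat g_f(\mathcal D_r)$, and take the infimum over $p$. This is a certificate with budget $R$.

In the random-class model, evaluate it at (7). There are exactly $R$ classes and $p(\rho_r)=0$ for each. So the second population radicand is zero, the first is $O(1)$, and $M_{q_1}(\hat g_f)=\sum_r\rho_r\hat g_f(\mathcal D_r)\to L_0$. The $j$th coefficient of each $q_i$ is $O(R^{j-1})$. By Lemmas A.1 and A.2(a) with $J=2m$, all estimation errors vanish when $N\gg R^{1-1/(2m)}$. The certificate is therefore tight. ∎

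## E Computation of the Examples

Let $d\nu=w\,d\mu$, a probability measure. The value $\lambda_n$ is unchanged by dilating $\nu$. If $\nu$ has orthonormal polynomials $\pi_0,\dots,\pi_n$, Cauchy–Schwarz gives $\lambda_n^{-1}=\sum_{j\le n}\pi_j(0)^2$.

**Balanced.** Take $P(w)=1-w$.

**Dirichlet.** The weights are Gamma with shape $a$, so $\nu$ is Gamma with shape $a+1$. The normalized Laguerre polynomials have $\pi_j(0)^2=\binom{j+a}{j}$. These sum to $\binom{n+a+1}{n}$.

**Exponential decay.** Here $\nu$ is uniform on an interval $[c,\gamma c]$. The affine map onto $[-1,1]$ sends $0$ to $-(\gamma+1)/(\gamma-1)$, and the orthonormal polynomials there are $\sqrt{2j+1}\,\mathsf P_j$.

**Log-normal.** After dilation, $\nu$ has moments $m_j=y^{j^2/2}$, where $y=e^{\sigma^2}$. The Schur complement and Vandermonde formulas give
$$\lambda_n=\frac{\det(m_{i+j})_{i,j=0}^n}{\det(m_{i+j})_{i,j=1}^n}=\frac{\det(y^{ij})_{i,j=0}^n}{\det(y^{ij})_{i,j=1}^n}=\prod_{j=1}^n\frac{y^j-1}{y^j}.$$

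**Zipf.** With $W=(1-z)U^{-z}$, the ratio $\lambda_n/(1-z)$ is the squared $L_2(0,1)$ distance from $u^{-z/2}$ to the span of the powers $u^{-z/2-jz}$, $1\le j\le n$. Only those with $(2j+1)z<1$ can occur in a square-integrable combination. For distinct exponents greater than $-1/2$, Müntz's formula (Borwein and Erdélyi, 1995) gives the squared distance from $u^a$ to $\operatorname{span}\{u^{a_j}\}$ as
$$\frac1{2a+1}\prod_j\Big(\frac{a-a_j}{a+a_j+1}\Big)^2.$$
Substituting $a=-z/2$ and $a_j=-z/2-jz$ gives the stated product.
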